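# Uniformly Optimal Best-Arm Identification for CVaR under Infinite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification, with error probability at most $\delta$, of the arm with the smallest conditional value-at-risk (CVaR) among $K$ arms with bounded $(1+\epsilon)$-th moments. Agrawal, Koolen and Juneja matched the lower bound $V(\mu)^{-1}\log(1/\delta)$ for each fixed instance $\mu$ as $\delta\to0$. We give an algorithm with a bound at every confidence level. For $\epsilon<1$, its expected sample size is at most
$$V(\mu)^{-1}\Big(\sqrt{\log(1/\delta)}+C\log^2\big(100K\log(1/\delta)\big)\Big)^2,$$
where $C$ depends only on $\epsilon$, the CVaR level and the slack in the moment bound. The lower bound is thus attained, with its exact constant, uniformly over instances with arbitrarily small gaps. In particular, no $\log\log(1/\text{gap})$ term appears. For $\epsilon\ge1$ we also prove a non-asymptotic bound, and show that uniform optimality is impossible.

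## 1 Introduction

Choices in finance and insurance are often governed by rare, large losses. CVaR, the average loss beyond a given quantile, is a standard measure of such losses [18]. The distributions involved are heavy-tailed and need not have a finite variance.

In fixed-confidence best-arm identification (BAI), a learner samples $K$ distributions until it can name the best one with error probability at most $\delta$. For the mean objective, the optimal sample complexity as $\delta\to0$ was found in [11] for exponential families and in [2] for heavy tails. Agrawal, Koolen and Juneja [1, Theorem 4.1] solved the CVaR problem under the condition $\mathbb E|X|^{1+\epsilon}\le B$. Their algorithm satisfies
$$\limsup_{\delta\to0}\frac{\mathbb E_\mu\tau_\delta}{\log(1/\delta)}\le\frac1{V(\mu)},\tag{1}$$
where $V(\mu)$ is the value of the lower-bound problem.

The limit (1) is taken at a fixed instance, and it does not say how small $\delta$ must be when the arms are close or numerous. First-order theory has since been extended to very general models [3, 9], and finer asymptotics have been studied for sequential tests of a mean [7]. Non-asymptotic BAI bounds with sharp leading terms are known for light-tailed arms [8, 12, 16, 17]. Their remainders are not uniformly small relative to the leading term.

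For light tails this is unavoidable. Farrell's argument [10] forces an extra $\log\log(1/\Delta)$ factor as the gap $\Delta$ vanishes, and this term remains in the nearly instance-optimal Gaussian bounds of [20]. Agrawal, Ram and Ramdas [3] extend the obstruction to non-parametric problems in which one null distribution is nearly least favourable for a whole sequence of alternatives.

**Contributions:** We show that the obstruction disappears exactly when $\epsilon<1$. Fix $\sigma>0$ and consider all instances whose moments are at most $(1-\sigma)B$.

- For $\epsilon<1$, we give an algorithm, not depending on $\sigma$, for which $\sup_\mu V(\mu)\mathbb E_\mu\tau_\delta/\log(1/\delta)\to1$. Its bound holds at every $\delta\le1/e$, and the relative error is polylogarithmic in $K$ (Theorem 4.1).
- For $\epsilon\ge1$, the same theorem gives a non-asymptotic bound implying (1). Here the supremum above is infinite for every algorithm (Theorem 3.1).
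- For $\epsilon<1$, we prove a time-uniform deviation inequality for the KL-projection functionals whose threshold does not grow with time (Proposition 4.2).

To our knowledge, this is the first uniform optimality result for BAI over a class with arbitrarily small gaps.

The intuition is as follows. When $\epsilon<1$, the cheapest way to raise an arm's CVaR by $\Delta$ is to add a small atom at distance about $\Delta^{-1/\epsilon}$. This uses a constant share of the moment budget. A single distribution can therefore be misleading at only a few scales, and no union bound over all scales is needed.

## 2 Background

Let $p=1+\epsilon$, $q=1+1/\epsilon$ and $Q=\max\{q,2\}$. Then $1/p+1/q=1$, and $Q=q>2$ when $\epsilon<1$. Write $m_p(\eta)=\mathbb E_\eta|X|^p$ and $\mathcal L_b=\{\eta:m_p(\eta)\le b\}$. Let $F_\eta$ be the CDF of $\eta$, and $\hat\eta_N$ the empirical distribution of its first $N$ samples. The letter $C$ denotes constants depending only on $\epsilon$, the level $\pi$ and, where it is assumed, the slack $\sigma$.

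**VaR, CVaR:** Fix $\pi\in(0,1)$ and put $\alpha=1-\pi$. The VaR is $x_\pi(\eta)=\min\{z:F_\eta(z)\ge\pi\}$. The CVaR is
$$c(\eta)=\min_z\mathbb E_\eta\varphi_z,\qquad \varphi_z(X)=z+(X-z)_+/\alpha .$$
The minimum is attained at $x_\pi(\eta)$ [18], and $c$ is concave in $\eta$.

**KL-projection functionals:** We write $U$ and $D$ for the functionals $\mathrm{KL}^U_{\inf}$ and $\mathrm{KL}^L_{\inf}$ of [1] with moment bound $1$:
$$U(\eta,x)=\inf_{\kappa\in\mathcal L_1,\ c(\kappa)\ge x}\mathrm{KL}(\eta,\kappa),\qquad D(\eta,x)=\inf_{\kappa\in\mathcal L_1,\ c(\kappa)\le x}\mathrm{KL}(\eta,\kappa).$$
Here $\inf\emptyset=\infty$. Put $\bar c=\alpha^{-1/p}$, $\mathcal O=(-1,\bar c)$ and $I=[-\pi^{-1/p},\bar c]$. We use three results of [1, Sections 2–3 and Appendix C].

**(F1)** If $\kappa\in\mathcal L_1$, then $c(\kappa)\in[-1,\bar c]$ and $x_\pi(\kappa)\in I$.

**(F2)** $\mathcal L_1$ is weakly compact and $c$ is continuous on it. Since KL is lower semicontinuous, the infima above are attained when finite.

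**(F3)** Let $x\in\mathcal O$ and $m_p(\eta)<\infty$. Consider the functions that are non-negative on $\mathbb R$ and have one of the forms
$$g=1+\lambda(x-\varphi_z)+\gamma(|X|^p-1),\tag{2}$$
$$g=1+\lambda(\varphi_z-x)+\gamma(|X|^p-1),\tag{3}$$
with $\lambda,\gamma\ge0$. Then $U(\eta,x)=\max_{\lambda,\gamma,z}\mathbb E_\eta\log g$ over the form (2), and $D(\eta,x)=\inf_{z\in I}\sup_{\lambda,\gamma}\mathbb E_\eta\log g$ over the form (3).

Fact (F3) is the duality theorem of [1] with their $\lambda_2$ written as $\lambda z/\alpha$. For $z>x$ the inner supremum for $D$ is infinite, so including such $z$ changes nothing.

## 3 Lower bound

Let $\mathcal M$ be the set of $\mu\in\mathcal L_B^K$ with a unique arm of smallest CVaR. We label this arm $1$, and write $c_a=c(\mu_a)$ and $\Delta=\min_{j\ne1}(c_j-c_1)$. An algorithm is *$\delta$-correct* if, on every $\mu\in\mathcal M$, it stops almost surely and errs with probability at most $\delta$. Its total number of samples is $\tau_\delta$. With $\Sigma_K$ the simplex, define
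$$V(\mu)=\sup_{w\in\Sigma_K}\ \min_{j\ne1}\ \inf_{\substack{\kappa_1,\kappa_j\in\mathcal L_B\\ c(\kappa_j)\le c(\kappa_1)}}\big\{w_1\mathrm{KL}(\mu_1,\kappa_1)+w_j\mathrm{KL}(\mu_j,\kappa_j)\big\}.\tag{4}$$
By [1, Section 3], every $\delta$-correct algorithm satisfies
$$\mathbb E_\mu\tau_\delta\ge V(\mu)^{-1}\log\frac1{4\delta}.\tag{5}$$

For $\sigma\in(0,1)$, let $\mathcal M_\sigma=\{\mu\in\mathcal M:\max_am_p(\mu_a)\le(1-\sigma)B\}$. This class contains instances with arbitrarily small gaps. The next result shows where (5) cannot be attained uniformly, even up to a constant factor.

**Theorem 3.1.** *Let $K=2$ and $\delta\le1/e$. Every $\delta$-correct algorithm has $\sup_\mu V(\mu)\mathbb E_\mu\tau_\delta=\infty$ in each of these cases:*

*(a) $\epsilon\ge1$, and $\mu$ ranges over $\mathcal M_\sigma$ for any fixed $\sigma$;*

*(b) $\epsilon<1$, and $\mu$ ranges over $\bigcup_{\sigma>0}\mathcal M_\sigma$.*

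The proof, in Appendix B, adapts Farrell's argument. The remaining case is $\epsilon<1$ with fixed slack.

## 4 The algorithm

Fix $\delta\le1/e$ and put $L=\log(1/\delta)$ and $\Gamma=100KL$. Set
$$(\theta,\Gamma_t)=\begin{cases}(\Gamma^{-4},\ \Gamma),&\epsilon<1,\\(0,\ \Gamma t),&\epsilon\ge1,\end{cases}\qquad b_t=(\log\Gamma_t)^{3/2},\qquad \xi_t=\min\{1,b_t/\sqrt L\}.$$
Rescale the observations so that $B=1-\theta$. This leaves $V(\mu)$ unchanged. For $\epsilon<1$, the functionals $U$ and $D$ then refer to a class slightly larger than the true one.

**Sampling rule:** The algorithm keeps fractional counts $\tilde N_a(t)$, starting from $\tilde N_a(0)=1$. After round $t$ it holds $N_a(t)=\lceil\tilde N_a(t)\rceil$ samples of arm $a$. Round $t$ has three steps, in which $N_a$ and $\hat\mu_a$ are the counts and empirical distributions after round $t-1$.

1. Choose as leader an arm $i$ minimizing $\inf\{x:N_iD(\hat\mu_i,x)\le b_t^2\}$.
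2. Choose $w(t)$ in $\Sigma'=\{w\in\Sigma_K:\min_aw_a\ge1/\Gamma\}$ to maximize
$$\min_{j\ne i}\Big[\inf_x\big\{w_iU(\hat\mu_i,x)+w_jD(\hat\mu_j,x)\big\}^{1/2}+b_t\Big(\frac{w_i}{N_i}+\frac{w_j}{N_j}\Big)^{1/2}\Big].\tag{6}$$
3. Set $\tilde N_a(t)=\tilde N_a(t-1)+w_a(t)+\xi_t\mathbf 1\{a=i\}$ and draw the required samples.

Ties are broken by a fixed measurable rule. Note that $t/\Gamma\le\tilde N_a(t)\le N_a(t)\le3t$. Optimistic tracking is due to [8], and choosing the leader by a confidence bound follows [12].

**Stopping rule:** After round $t$, with the updated samples, compute
$$Z_{ij}(t)=\inf_x\big\{N_iU(\hat\mu_i,x-\theta N_i^{-1/q})+N_jD(\hat\mu_j,x+\theta N_j^{-1/q})\big\}.$$
Stop if $\min_{j\ne i}Z_{ij}(t)>\beta_t$ for some $i$, where $\beta_t$ is the positive solution of
$$\beta=L+k_1\log(\Gamma_t+\beta).$$
Here $k_1=44$ if $\epsilon\ge1$, and $k_1=8k_0+9$ if $\epsilon<1$, with $k_0$ from Proposition 4.2. Thus $\beta_t\le L+C\log\Gamma_t$.

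For $\epsilon<1$, this is the statistic of [1] with a small margin in the CVaR and another in the moment bound. The margins allow a threshold that is constant in time.

**Recommendation rule:** Output an arm $i$ that meets the stopping condition.

### 4.1 Theoretical guarantees

**Theorem 4.1.** *For all $\epsilon>0$, $K\ge2$ and $\delta\le1/e$, the algorithm is $\delta$-correct. For each $\sigma\in(0,1)$ there is $C=C(\epsilon,\pi,\sigma)$ such that every $\mu\in\mathcal M_\sigma$ satisfies*
$$\mathbb E_\mu\tau_\delta\le\frac{(\sqrt L+C\ell^2)^2}{V(\mu)},\qquad \ell=\begin{cases}\log(100KL),&\epsilon<1,\\ \log\big(100KL(1+1/V(\mu))\big),&\epsilon\ge1.\end{cases}$$

The theorem implies (1) for every $\epsilon$. Remark D.1 extends this implication to arms whose moment equals $B$. For $\epsilon<1$, combining the theorem with (5) gives
$$\lim_{\delta\to0}\ \sup_{\mu\in\mathcal M_\sigma}\Big|\frac{V(\mu)\,\mathbb E_\mu\tau_\delta}{\log(1/\delta)}-1\Big|=0.$$
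This remains true when $K$ grows, provided $\log K=o(L^{1/4})$. For fixed $K$ and $\delta<1/4$, the algorithm is also within a constant factor of every $\delta$-correct algorithm at every $\mu\in\mathcal M_\sigma$.

The proof is in Appendix D. It rests on two propositions, proved in Appendix C.

**$\delta$-correctness:** The deviation inequality of [1] has a term $5\log(n+1)$ in its threshold. With the two margins, no dependence on time is needed.

**Proposition 4.2.** *Let $\epsilon<1$. There is $k_0=k_0(\epsilon,\pi)$ such that, for all $\theta\in(0,1/100]$, $\nu\in\mathcal L_{1-\theta}$ and $x\ge0$,*
$$\mathbb P\Big(\exists N:\ N\max\big\{U(\hat\nu_N,c(\nu)-\theta N^{-1/q}),\,D(\hat\nu_N,c(\nu)+\theta N^{-1/q})\big\}>x\Big)\le(\theta^{-1}+x)^{k_0}e^{-x}.$$

**Sample complexity:** The continuity argument of [1] gives no rate. We replace it by the following estimate, which is uniform in the distribution.

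**Proposition 4.3.** *There is $P_0=P_0(\epsilon,\pi)$ with the following property. Let $\eta\in\mathcal L_1$, $n\in\mathbb N$, $P\ge P_0$ and $h=n^{-1/Q}/P$, and suppose $c(\eta)\pm h\in\mathcal O$. With probability at least $1-1/P$, for all $N\in[n/P,n]$, all $x\in\mathbb R$, and both orderings $(\eta',\eta'')$ of the pair $\eta,\hat\eta_N$,*
$$U(\eta',x)\le P/n\ \Longrightarrow\ \sqrt{U(\eta'',x-h)}\le\sqrt{U(\eta',x)}+60\log P/\sqrt N,$$
$$D(\eta',x)\le P/n\ \Longrightarrow\ \sqrt{D(\eta'',x+h)}\le\sqrt{D(\eta',x)}+60\log P/\sqrt N.$$

### 4.2 Anytime confidence intervals for CVaR

Let $\epsilon<1$ and $\theta=1/100$, and let $\beta$ solve $\beta=L+k_0\log(100+\beta)$. For $\nu\in\mathcal L_{1-\theta}$, consider the interval
$$\big\{x:\ NU(\hat\nu_N,x-\theta N^{-1/q})\le\beta,\ \ ND(\hat\nu_N,x+\theta N^{-1/q})\le\beta\big\}.$$
By Proposition 4.2, it contains $c(\nu)$ for all $N$ with probability at least $1-\delta$. Any two laws $\kappa$ with $\mathrm{KL}(\hat\nu_N,\kappa)\le\beta/N$ are within squared Hellinger distance $4\beta/N$ of each other. By Lemma A.1, the width is therefore always at most $C(\log(1/\delta)/N)^{\epsilon/(1+\epsilon)}$. Catoni-style confidence sequences for the mean [5, 19] carry an additional logarithmic or iterated-logarithmic factor in $N$.

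**Conclusion:** On instances with fixed moment slack, the CVaR lower bound can be attained uniformly precisely when $\epsilon<1$. We have not shown that the remainder in Theorem 4.1 is sharp, and for $\epsilon\ge1$ its dependence on $\log(1/V(\mu))$ may be improvable. Our constants are large, and we assume that the optimization problems in the algorithm are solved exactly.

## A Properties of the KL-projection functionals

For laws $\kappa,\kappa'$ with densities $f,f'$, let $d_H^2(\kappa,\kappa')=\int(\sqrt f-\sqrt{f'})^2$. Recall that $d_H^2\le\mathrm{KL}$.

**Lemma A.1.** *For $\kappa,\kappa'\in\mathcal L_1$,*
$$\alpha|c(\kappa)-c(\kappa')|\le\int|y|\,d|\kappa-\kappa'|(y)\le2\,d_H(\kappa,\kappa')^{2/Q}\le2\,\mathrm{KL}(\kappa,\kappa')^{1/Q}.$$

*Proof.* The first inequality holds because $|\varphi_z(y)-\varphi_z(0)|\le|y|/\alpha$ for every $z$. The exponent conjugate to $Q$ is $Q'=\min\{p,2\}$. By Hölder's inequality,
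$$\int|y||f-f'|\le\Big(\int|y|^{Q'}(f+f')\Big)^{1/Q'}\Big(\int\frac{|f-f'|^Q}{(f+f')^{Q-1}}\Big)^{1/Q}.$$
The first integral on the right is at most $2$. The second integrand is at most $(f-f')^2/(f+f')\le2(\sqrt f-\sqrt{f'})^2$. ∎

Consequently, for $\eta,\kappa\in\mathcal L_1$ and $\kappa'=(1-r)\kappa+r\eta$,
$$\mathrm{KL}(\eta,\kappa')\le\mathrm{KL}(\eta,\kappa),\qquad|c(\kappa')-c(\kappa)|\le(2r/\alpha)\,\mathrm{KL}(\eta,\kappa)^{1/Q}.\tag{7}$$

Put $c_\sigma=(1-\sigma)^{1/p}\bar c$ and $\zeta=(\bar c-c_\sigma)/3$. By (F1) and scaling, every $\eta\in\mathcal L_{1-\sigma}$ has $c(\eta)\in[-(1-\sigma)^{1/p},c_\sigma]$.

**Lemma A.2.** *Let $\eta\in\mathcal L_{1-\sigma}$. If $s\ge0$ and $c(\eta)+s\le c_\sigma+2\zeta$, then $U(\eta,c(\eta)+s)\le Cs^q$. If $h\ge0$ and $x+h\le c_\sigma+\zeta$, then*
$$U(\eta,x+h)-U(\eta,x)\le Ch\min\big\{1,\ (U(\eta,x)^{1/Q}+h)^{q-1}\big\}.$$

*Proof.* Let $\kappa=(1-r)\eta+r\delta_y$ with $y=(\sigma/r)^{1/p}$, so that $\kappa\in\mathcal L_1$. For $r$ below a constant, $\mathrm{KL}(\eta,\kappa)\le2r$ and $y\ge2\bar c$. Concavity of $c$ then gives $c(\kappa)\ge c(\eta)+\sigma^{1/p}r^{1/q}/2$. This proves the first bound for $s$ below a constant.

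For larger $s$, use the law $\pi\delta_0+\alpha\delta_{\bar c}\in\mathcal L_1$, whose CVaR is $\bar c$. Mixing it with $\eta$, with weight $\zeta/(1+\bar c)$ on $\eta$, gives
$$U(\eta,\bar c-\zeta)\le\log\big((1+\bar c)/\zeta\big).\tag{8}$$
Since $\bar c-\zeta=c_\sigma+2\zeta$, the first bound follows.

The function $U(\eta,\cdot)$ is convex, because $c$ is concave, and it vanishes up to $c(\eta)$. At a point $c(\eta)+s\le c_\sigma+\zeta$ with $s>0$, its slope is at most $U(\eta,c(\eta)+s+s')/s'\le Cs^{q-1}$, where $s'=\min\{s,\zeta\}$. Finally, $s\le1+\bar c$, and $(x-c(\eta))_+\le(2/\alpha)U(\eta,x)^{1/Q}$ by Lemma A.1. ∎

**Lemma A.3.** *For $\mu\in\mathcal M_\sigma$ and $B\in[1/2,1]$, we have $0<V(\mu)\le C\min\{\Delta^q,1/K\}$.*

*Proof.* By scaling, take $B=1$. Positivity follows from Lemma A.1 with uniform weights. Taking $\kappa_j=\mu_j$ for a second-best arm gives $V(\mu)\le U(\mu_1,c_1+\Delta)\le C\Delta^q$.

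For the other bound, take $\kappa_1=\mu_1$ and $\kappa_j=r\mu_j+(1-r)\delta_{-1}$, where $r=\frac\alpha2(1-(1-\sigma)^{1/p})$. Then $c(\kappa_j)\le\mathbb E_{\kappa_j}\varphi_{-1}\le-1+2r/\alpha\le c_1$, and $\mathrm{KL}(\mu_j,\kappa_j)\le\log(1/r)$. Every $w$ has $w_j\le1/(K-1)$ for some $j\ne1$. ∎

**Weak duality:** For $g\ge0$, the Donsker–Varadhan inequality and $\log u\le u-1$ give
$$\mathrm{KL}(\eta,\kappa)\ge\mathbb E_\eta\log g+1-\mathbb E_\kappa g.\tag{9}$$
Apply this to the optimal $\kappa$ and $g$ for $U(\eta,x)$, where $x\in\mathcal O$. It gives $\mathbb E_\kappa g\ge1$, so either $\lambda=0$ or $\mathbb E_\kappa\varphi_z\le x$. Since $\varphi_z\ge\max\{z,(X-\pi z)/\alpha\}$, we may restrict (2) to $|z|\le C$ in (F3).

**Linearization:** Given $\kappa\in\mathcal L_1$, let $\chi$ equal $0$ below $x_\pi(\kappa)$ and $1$ above it. Choose its value at $x_\pi(\kappa)$ in $[0,1]$ so that $\mathbb E_\kappa\chi=\alpha$. Put $\psi_z=z+(X-z)\chi/\alpha$.

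Then $\psi_z\le\varphi_z$, with equality for $z=x_\pi(\kappa)$. The mean $\mathbb E_\kappa\psi_z$ does not depend on $z$, so it equals $c(\kappa)$. Suppose that $g$ has the form (2) with $x\le c(\kappa)$, or the form (3) with $x\ge c(\kappa)$ and $z=x_\pi(\kappa)$. Then
$$g\le\tilde g-\lambda|x-c(\kappa)|-\gamma(1-m_p(\kappa)),\qquad\tilde g=1\mp\lambda(\psi_z-c(\kappa))+\gamma(|X|^p-m_p(\kappa)),\tag{10}$$
with the minus sign for (2). The function $\tilde g$ is non-negative, has $\kappa$-mean $1$, and lies in
$$\mathcal F_\kappa=\mathrm{span}\{1,\chi,X\chi,|X|^p\}.$$

## B Proof of Theorem 3.1

Take $B=1$ and $m=\alpha/2$. Choose $y>0$ with $my^p=1-\sigma$ in case (a) and $my^p=1$ in case (b). Let
$$\eta_u=(1-m+u)\delta_0+(m-u)\delta_y,\qquad\mu^u=(\eta_{2u},\eta_u),\qquad0\le u\le m/4.$$
Since $c(\eta_u)=(m-u)y/\alpha$, the instance $\mu^u$ has gap $uy/\alpha$. For $u>0$ it belongs to the stated class.

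We first show that $V(\mu^u)\ge u^2/C$. In case (a) this follows from Lemma A.1, because $Q=2$. In case (b), let $u'\in\{u,2u\}$ and $r\le1$, and suppose $\kappa\in\mathcal L_1$ has $\mathrm{KL}(\eta_{u'},\kappa)\le r^2u^2$. By data processing, $\kappa$ has mass at most $r^2u^2$ outside $\{0,y\}$. By Pinsker's inequality, its mass at $y$ is within $ru$ of $m-u'$. Its $p$-th moment outside $\{0,y\}$ is therefore at most $3u/m$. Lemma A.1 and Hölder's inequality give
$$\alpha|c(\kappa)-c(\eta_{u'})|\le ruy+(r^2u^2)^{1/q}(3u/m)^{1/p}\le Cr^{2/q}u.$$
For a small constant $r$, neither CVaR moves by half the gap. Hence $V(\mu^u)\ge r^2u^2/2$.

If the theorem fails, then $\mathbb E_{\mu^u}\tau_\delta\le A/u^2$ for some finite $A$ and all $u>0$. Fix $t$. The probability of stopping by time $t$ with output $1$ is continuous in the arm parameters. It is at most $\delta$ under $(\eta_0,\eta_u)$, so it is at most $\delta+o(1)$ under $\mu^u$ as $u\to0$.

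Since $1-2\delta>1/4$, for small $u$ and large $t'$ the event $\mathcal E=\{t<\tau_\delta\le t',\ \text{output }1\}$ has probability at least $1/4$ under $\mu^u$. Each sample has divergence at most $Cu^2$ between $\mu^u$ and $\mu^0$. The chain rule and data processing for the stopped experiment [13, Lemma 1] give
$$\tfrac14\log\big(1/\mathbb P_{\mu^0}(\mathcal E)\big)-\log2\le CA.$$
Thus $\mathbb P_{\mu^0}(t<\tau_\delta<\infty)$ is bounded away from zero as $t\to\infty$, which is impossible. ∎

## C Deviation inequalities

### C.1 Two martingale lemmas

Let $X_1,X_2,\dots$ be i.i.d. with law $\nu$. Call $g\ge0$ a *density* if $\mathbb E_\nu g=1$, identifying functions that agree $\nu$-a.e. Put
$$\Lambda_N(g)=\sum_{i\le N}\log g(X_i),\qquad H(g)=1-\mathbb E_\nu\sqrt g=\tfrac12\|\sqrt g-1\|^2,$$
where the norm is that of $L^2(\nu)$. Then $\Lambda_N$ is concave and $H$ is convex. The first lemma uses the volume argument of [6]. Its factor $\omega$ will make the bounds summable over scales.

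**Lemma C.1.** *Let $\mathcal A$ be a convex set of densities that contains $1$, has affine dimension at most $4$, and satisfies $nH(g)\le\omega$ for all $g\in\mathcal A$. Let $x\ge1$ and $A=e\,(32(x+\omega))^4$. If $e^x\ge4A$, then*
$$\mathbb P\big(\exists N\le n,\ g\in\mathcal A:\ \Lambda_N(g)>x\big)\le16\,\omega Ae^{-x}.$$

*Proof.* Let $u$ be uniform on $\mathcal A$, and put $u'=(1+u)/2$. The second derivative of $2/(1+s^2)$ is at most $1$, so $2/(1+s^2)\le1+(1-s)+(1-s)^2/2$. Taking $s=\sqrt u$ gives $\mathbb E_\nu(1/u')\le1+2H(u)$.

Let $\bar u$ be the density proportional to $1/u'$. By Jensen's inequality, $\mathbb E_\nu\sqrt{\bar u}\ge(1+2H(u))^{-1/2}$, so $H(\bar u)\le H(u)$. Consider the martingales
$$W_N=\mathbb E_ue^{\Lambda_N(u)},\qquad\bar W_N=\mathbb E_ue^{\Lambda_N(\bar u)}.$$

Suppose $N\le n$ and $\bar W_N<e^x$. Jensen's inequality gives $\mathbb E_u\Lambda_N(u')\ge-x-2\omega$. Put $r=1/(16(x+\omega))$. For $g\in\mathcal A$, the point $g_u=(1-r)g+ru'$ is uniform on a subset of $\mathcal A$ of relative volume at least $(r/2)^4=e/A$. By concavity,
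$$\mathbb E_u\Lambda_N(g_u)\ge(1-r)\Lambda_N(g)-r(x+2\omega)\ge\min\{\Lambda_N(g),x\}-1.\tag{11}$$
If $\Lambda_N(g)>x$, it follows that $W_N\ge e^x/A$. So on the event in the lemma, either $\bar W$ reaches $e^x$ or $W$ reaches $e^x/A$ by time $n$.

The process $(\sqrt{W_N}-1)^2$ is a submartingale. Its mean at time $n$ is at most $2\omega$, because $\mathbb E\sqrt{W_n}\ge\mathbb E_u(1-H(u))^n\ge1-\omega$. Doob's inequality gives $\mathbb P(\max_{N\le n}W_N\ge s)\le8\omega/s$ for $s\ge4$. The same holds for $\bar W$, and adding the two bounds proves the lemma. ∎

The next lemma needs no restriction on $H$. A sharper bound for a single mean constraint at a fixed sample size appears in [15].

**Lemma C.2.** *Let $\mathcal F$ be a space of $\nu$-integrable functions that contains the constants and has dimension at most $5$. Let $S_N=\sup\{\Lambda_N(g):g\in\mathcal F,\ g\ge0,\ \mathbb E_\nu g\le1\}$. For $R\ge100$ and $x\ge0$,*
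$$\mathbb P\big(\exists N\in[n/R,n]:S_N>x\big)\le(R+x)^{20}e^{-x}.$$

*Proof.* By adding a constant to $g$, we may restrict the supremum to densities. Put $y=R+x$ and $\omega=y^3$, and let $\mathcal A$ be the set of densities in $\mathcal F$ with $nH\le\omega$. Then $A\le y^{16}/2$. We may assume $e^x\ge y^{20}$, so Lemma C.1 applies to $\mathcal A$. We keep the notation of its proof.

Suppose that $N\in[n/R,n]$, that $\bar W_N<e^x$, and that some density in $\mathcal F\setminus\mathcal A$ has $\Lambda_N\ge0$. Moving it toward $1$ gives $g$ with $nH(g)=\omega$ and $\Lambda_N(g)\ge0$. Convexity of the squared Hellinger distance gives
$$\|\sqrt{g_u}-\sqrt g\|^2\le r\|\sqrt{u'}-\sqrt g\|^2\le8r\omega/n\le\tfrac14\|\sqrt g-1\|^2.$$
Hence $nH(g_u)\ge\omega/4$. By (11), the supermartingale $W'_N=\mathbb E_u\exp(\Lambda_N(u)/2+NH(u))$ then satisfies
$$W_N'\ge A^{-1}e^{\omega/(4R)}\ge A^{-1}e^{y^2/4}\ge e^x.$$
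By Lemma C.1 and Ville's inequality for $\bar W$ and $W'$, the total probability is at most $(16\omega A+2)e^{-x}\le y^{20}e^{-x}$. ∎

For $\nu\in\mathcal L_1$, $\mathcal F=\mathcal F_\nu$ and $x\in\mathcal O$, (F3) and (10) give
$$NU(\hat\nu_N,x)\le S_N\ \text{ if }x\le c(\nu),\qquad ND(\hat\nu_N,x)\le S_N\ \text{ if }x\ge c(\nu).\tag{12}$$

### C.2 Proof of Proposition 4.2

Put $y=\theta^{-1}+x\ge100$. We may assume $e^x\ge y^{k_0}$, with $k_0$ a large constant. By (12) and Lemma C.2 with $n=R=\lceil4y\rceil$, the indices $N\le4x$ contribute probability at most $(6y)^{20}e^{-x}$. For $N>4x$, let $n$ be the power of $2$ with $n/2<N\le n$.

**Clipping.** Clip the first $n$ samples at $\pm(ne^x)^{1/p}$, and let $\nu_n\in\mathcal L_{1-\theta}$ be the clipped law. The probability that this alters a sample, for any $n$, is at most
$$\sum_{k\ge0}2^k\,\mathbb P(|X|^p>2^ke^x)\le2e^{-x}.$$
Put $h=\theta n^{-1/q}/2$. For large $k_0$,
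$$|c(\nu_n)-c(\nu)|\le(ne^x)^{-1/q}/\alpha\le h.$$
Also $c(\nu_n)\pm h\in\mathcal O$, since $h<\theta/p\le1-(1-\theta)^{1/p}$. It thus suffices to bound the statistics $NU(\cdot,c(\nu_n)-h)$ and $ND(\cdot,c(\nu_n)+h)$ computed from the clipped samples.

**Bounding the multipliers.** Suppose one of these statistics exceeds $x$. By (F3) and (10) with $\kappa=\nu_n$, there is $g$ with $|z|\le C$ such that
$$\Lambda_N(g)>x,\qquad0\le g\le\tilde g-\varpi,\qquad\varpi=\lambda h+\gamma\theta.$$
If $\varpi\le2x/n$, put $g'=\tilde g$. Otherwise let $s=2x/(n\varpi)<1$, so that $s\varpi<1/2$, and put
$$g'=1+\frac{s(\tilde g-1)}{1-s\varpi}\ge\frac{1-s+sg}{1-s\varpi}.$$
In this case $\Lambda_N(g')\ge s\Lambda_N(g)+Ns\varpi>x$.

In both cases $g'$ is a density of the form $\tilde g$ with $\Lambda_N(g')>x$. Its multipliers satisfy $\lambda'\le8xn^{-1/p}/\theta$ and $\gamma'\le4x/(n\theta)$. So $g'$ lies in the convex set $\mathcal A_n$ of $\nu_n$-densities
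$$1+a_1(\chi-\alpha)+a_2(X\chi-\mathbb E_{\nu_n}X\chi)+a_3(|X|^p-m_p(\nu_n))$$
with $|a_1|,|a_2|\le Cy^2n^{-1/p}$ and $|a_3|\le Cy^2/n$.

**Summing over scales.** This step is the truncation computation behind the Marcinkiewicz–Zygmund law; see [4]. Let $Z=(1+|X|)n^{-1/p}$. On $\mathcal A_n$ we have $|g-1|\le Cy^2(Z+Z^p)$. Since $(\sqrt g-1)^2\le\min\{(g-1)^2,|g-1|\}$,
$$nH(g)\le\omega_n:=Cy^4\,n\,\mathbb E_{\nu_n}\min\{Z^2,Z^p\}.$$
Let $Y=(1+|X|)^p$ for the unclipped $X$, so that $\mathbb E_\nu Y\le4$. Then
$$\omega_n\le Cy^4\,\mathbb E_\nu\min\big\{Y(Y/n)^{2/p-1},\ Y,\ 4ne^x\big\}.$$
Sum the minimum over powers of $2$, in three ranges.

- The terms with $n\ge Y$ total at most $CY$, because $p<2$.
- The terms with $n\le Ye^{-x}/4$ total at most $2Y$.
- At most $Cx$ terms remain, and each is at most $Y$.

Hence $\sum_n\omega_n\le Cy^5$. Lemma C.1 applies to each $\mathcal A_n$ with $A\le Cy^{20}$. The total probability, including the earlier contributions, is at most $Cy^{25}e^{-x}\le y^{k_0}e^{-x}$. ∎

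### C.3 Proof of Proposition 4.3

We need a Bernstein-type bound.

**Lemma C.3.** *Let $M\ge1$, and let $Y_i$ be i.i.d. with $Y_i\le M$ and $\mathbb E(e^{-Y}-1+Y)\le v$. With probability at least $1-2(1+\sqrt{nv})e^{-M}$,*
$$\Big|\sum_{i\le N}Y_i-N\mathbb EY\Big|\le4M\sqrt{Nv}+M^2\quad\text{for all }N\le n.$$

*Proof.* For $|s|\le1/M$ and $y\le M$, we have $e^{sy}-1-sy\le3Ms^2(e^{-y}-1+y)$. For $y<0$ this follows by comparing power series. For $y\ge0$ it follows from $e^{sy}-1-sy\le s^2y^2$ and $y^2\le(2+y)(e^{-y}-1+y)$. Thus $\log\mathbb Ee^{s(Y-\mathbb EY)}\le3Ms^2v$.

Apply Ville's inequality with $s=\pm1/(kM)$ for each integer $1\le k\le1+\sqrt{nv}$. With the stated probability, the deviation is at most $3Nv/k+kM^2$ for all such $k$ and all $N$. Take $k=1+\lfloor\sqrt{Nv}/M\rfloor$. ∎

Now put $M=10\log P$. Consider the grid of levels $v=k/n$, for integers $1\le k\le P^2$. Let $c_v^-$ and $c_v^+$ be the minimum and maximum of $c(\kappa)$ over $\kappa\in\mathcal L_1$ with $\mathrm{KL}(\eta,\kappa)\le v$. These exist by (F2). Since $v^{1/Q}\le P^2h$, Lemma A.1 gives $|c_v^\pm-c(\eta)|\le CP^2h$.

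We show that, with probability at least $1-1/P$, all grid levels $v$ and all $N\in[n/P,n]$ satisfy
$$\max\{U(\hat\eta_N,c_v^+-h),\,D(\hat\eta_N,c_v^-+h)\}^{1/2}\le\sqrt v+2M/\sqrt N,\tag{13}$$
$$\min\{U(\hat\eta_N,c_v^++h),\,D(\hat\eta_N,c_v^--h)\}^{1/2}\ge\sqrt v-5M/\sqrt N.\tag{14}$$

**These bounds imply the proposition.** We treat $D$; the argument for $U$ is symmetric. If $D(\eta,x)\le P/n$, let $v$ be the least grid level above it. Then $c_v^-\le x$, and (13) gives the claim.

If $u=D(\hat\eta_N,x)\le P/n$, let $v$ be the least grid level with $\sqrt v>\sqrt u+5M/\sqrt N$. Such a level exists for large $P$. By (14), $x>c_v^--h$. Hence $\sqrt{D(\eta,x+h)}\le\sqrt v\le\sqrt u+6M/\sqrt N$.

**Proof of (13).** Take a law attaining $c_v^\pm$ and mix it with $\eta$, giving $\eta$ weight $e^{-M}$. By (7), the resulting $\kappa\in\mathcal L_1$ has $\mathrm{KL}(\eta,\kappa)\le v$ and $|c(\kappa)-c_v^\pm|\le h$.

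Let $f\ge e^{-M}$ be the $\eta$-density of the absolutely continuous part of $\kappa$. Then $Y=-\log f$ satisfies $Y\le M$, $\mathbb EY\le v$ and $\mathbb Ee^{-Y}\le1$, so Lemma C.3 applies.

The levels in (13) lie in $\mathcal O$. By (F3) and (10), $N$ times the corresponding functional is at most
$$\sup_{\tilde g}\Lambda_N(\tilde g)=\sum_{i\le N}Y_i+\sup_{\tilde g}\Lambda_N(f\tilde g).$$
Here $\mathbb E_\eta(f\tilde g)\le\mathbb E_\kappa\tilde g=1$, the change of measure that underlies the numeraire [14]. Apply Lemma C.2 to $\mathrm{span}(1,f\mathcal F_\kappa)$ with $R=P$. It bounds the last supremum by $3M$, except with probability $O(P^{-10})$. The total is then at most
$$Nv+4M\sqrt{Nv}+M^2+3M\le(\sqrt{Nv}+2M)^2.$$
Over the whole grid, the failure probability is $O(P^{-7})$.

**Certificates for (14).** Suppose a function $g_0$ of the form (2) or (3) has $\mathbb E_\eta\log g_0>v$. The concave map $r\mapsto\mathbb E_\eta\log(1+r(g_0-1))$ crosses $v$ at some $r\in(0,1)$, with positive derivative. This gives $g$ of the same form, with the same $z$, such that
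$$\mathbb E_\eta\log g=v,\qquad\mathbb E_\eta(1/g)\le1.$$
Call $g$ a *certificate* if also $\mathbb E_\eta g\le1+CP^3\lambda h$, where $\lambda$ is its multiplier.

For a certificate, $Y=\min\{\log g,M\}$ satisfies the hypothesis of Lemma C.3, because $e^{-y}-1+y$ increases for $y\ge0$. Moreover, $(\log g-M)_+\le2e^{-M}(g-1-\log g)$. Hence $\mathbb EY\ge v-\lambda h/4$ for large $P$. On the event of Lemma C.3, (9) now gives
$$\mathbb E_\kappa g\le1-\lambda h/4\ \Longrightarrow\ N\,\mathrm{KL}(\hat\eta_N,\kappa)\ge Nv-4M\sqrt{Nv}-M^2.\tag{15}$$
The conclusion of (15) implies $\sqrt{\mathrm{KL}(\hat\eta_N,\kappa)}\ge\sqrt v-5M/\sqrt N$.

**Proof of (14) for $U$.** Let $x=c_v^++h/2$. If $x\ge\bar c$, the functional in (14) is infinite. Otherwise $U(\eta,x)>v$ by (F2), and (F3) supplies $g$ as above. It is a certificate, since $\mathbb E_\eta g-1\le\lambda(x-c(\eta))$. Every $\kappa\in\mathcal L_1$ with $c(\kappa)\ge c_v^++h$ has $\mathbb E_\kappa g\le1-\lambda h/2$, so (15) applies.

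**Proof of (14) for $D$.** This problem is not convex, so we use a net of certificates. Let $x=c_v^--h/2$. As before, we may assume $x\in\mathcal O$, and then $D(\eta,x)>v$. Put $\rho=P^2/\sqrt n\le P^3h$.

The process $N\|F_{\hat\eta_N}-F_\eta\|_\infty$ is a submartingale. By the Dvoretzky–Kiefer–Wolfowitz inequality, its second moment at time $n$ is at most $n$. By Doob's inequality, except with probability $P^{-2}$, we have $\|F_{\hat\eta_N}-F_\eta\|_\infty\le\rho$ for all $N\in[n/P,n]$.

Consider the interval
$$J=\{z\in I:\ F_\eta(z-)\le\pi+2\rho,\ F_\eta(z)\ge\pi-2\rho\}.$$
Suppose $\kappa\in\mathcal L_1$ has $\|F_\kappa-F_\eta\|_\infty\le2\rho$. Then $x_\pi(\kappa)\in J$. The map $z\mapsto\mathbb E_\kappa\varphi_z$ has derivative $(F_\kappa(z)-\pi)/\alpha$ almost everywhere, so it is $(4\rho/\alpha)$-Lipschitz on $J$.

Choose an $\alpha/(16P^3)$-net of $J$ with $O(P^3)$ points. For each net point $z$, (F3) supplies $g_z$ as above. The Lipschitz bound for $\kappa=\eta$ gives $\mathbb E_\eta\varphi_z-x\le CP^3h$, so $g_z$ is a certificate.

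Now let $\kappa\in\mathcal L_1$ have $c(\kappa)\le c_v^--h$. We may assume $\mathrm{KL}(\hat\eta_N,\kappa)\le v$. Pinsker's inequality then gives $\|F_\kappa-F_\eta\|_\infty\le2\rho$. At a net point $z$ nearest to $x_\pi(\kappa)$,
$$\mathbb E_\kappa\varphi_z\le c(\kappa)+h/4\le x-h/4.$$
So (15) applies with $g_z$.

We have used $O(P^5)$ deterministic certificates, each with failure probability $O(P^{-9})$. The total failure probability is $O(P^{-2})$, which is at most $1/P$ for $P\ge P_0$. ∎

## D Guarantees for the algorithm: proof of Theorem 4.1

Give each arm its own independent stream of samples. For the analysis, let the sampling rule continue after stopping. Let $T$ be the stopping round.

### D.1 $\delta$-correctness

Suppose $Y,Y'\ge0$ are independent, and each exceeds $x$ with probability at most $(R+x)^ke^{-x}$ for all $x\ge0$, where $R\ge100$. Splitting on $\min\{\lfloor Y\rfloor,\lfloor\beta\rfloor\}$ gives
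$$\mathbb P(Y+Y'>\beta)\le e(\beta+1)(R+\beta)^{2k}e^{-\beta}\le(R+\beta)^{2k+2}e^{-\beta}.\tag{16}$$

An output $i\ne1$ requires $Z_{i1}(t)>\beta_t$ for some $t$. We bound $Z_{i1}(t)$ by evaluating its objective at a point $x\in(c_1,c_i)\subset\mathcal O$.

If $\epsilon<1$, this bounds $Z_{i1}(t)$, for all $t$, by the sum of the two suprema over $N$ controlled in Proposition 4.2. Apply (16) with $R=\Gamma^4$ and $\beta=\beta_1$. The error probability is at most $K(\Gamma+\beta)^{8k_0+8}e^{-\beta}\le\delta$.

If $\epsilon\ge1$, apply (12), (16) and Lemma C.2 in each round, with $n=3t$ and $R=\Gamma_t$. The error probability is at most
$$K\sum_t(\Gamma_t+\beta_t)^{42}e^{-\beta_t}\le K\delta\sum_t(\Gamma t)^{-2}\le\delta.$$

It remains to check termination. If the algorithm never stops, then for some $j$ we have $Z_{1j}(t)\le\beta_t=o(t)$ infinitely often. Along these rounds there are $\kappa_1,\kappa_j\in\mathcal L_1$ with $\mathrm{KL}(\hat\mu_a,\kappa_a)\to0$ and $c(\kappa_j)\le c(\kappa_1)+o(1)$. By Pinsker's inequality and the Glivenko–Cantelli theorem, $\kappa_a\to\mu_a$ weakly, almost surely. Then (F2) gives $c_j\le c_1$, a contradiction.

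### D.2 Sample complexity

Let $\mu\in\mathcal M_\sigma$, $V=V(\mu)$ and $G=e^\ell\ge\Gamma$. The hypothesis $c_a\pm h\in\mathcal O$ of Proposition 4.3 holds once $P$ exceeds a constant.

**Step 1: a tail bound.** Lemma A.3 gives $\Delta^Q\ge V/(CG)$. For $\epsilon>1$ this uses $\Delta^2\ge V^2/C$ and $1/V\le G$.

Let $u=tV\ge C_1G^4$, with $C_1$ a large constant. Then $\beta_t\le C(G+\log u)$. Apply Proposition 4.3 to every arm, with $n=3t$ and $P=u^3$. The failure probability is at most $K/u^3\le u^{-2}$.

Outside the failure event, suppose $T>t$. Then $Z_{1j}(t)\le\beta_t$ for some $j$. At some $x$, both empirical divergences in $Z_{1j}(t)$ are therefore at most $2\Gamma\beta_t/t\le P/n$. The proposition gives
$$U(\mu_1,x-h')+D(\mu_j,x+h')\le C\Gamma(\beta_t+\log^2u)/t,\qquad h'=2(\Gamma/t)^{1/Q}.$$
Lemma A.1 now yields $t\Delta^Q\le C\Gamma(\beta_t+\log^2u)$. Hence $u\le CG^2(G+\log^2u)$, which is false for large $C_1$.

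Thus $\mathbb P(T>t)\le(tV)^{-2}$ for $t\ge t_1:=\lceil C_1G^4/V\rceil$, and
$$\mathbb E(T-t_1)_+\le2/V.\tag{17}$$
We have $\tau_\delta\le2K+2T$, and $K\le C/V$ by Lemma A.3. So (17) proves the theorem when $G$ is below any given constant. From now on, assume that $G$ exceeds a sufficiently large constant.

**Step 2: the margins cost little.** For a vector $w$ with positive entries, define
$$\Phi_j(w,h)=\inf_x\{w_1U(\mu_1,x+h)+w_jD(\mu_j,x)\}.$$
This is non-decreasing in $h$ and in $w$, and superadditive in $w$. Put $h_0=V^{1/q}G^{-3}$ if $\epsilon<1$, and $h_0=VG^{-3}$ otherwise. We claim that
$$\min\{\Phi_j(w,h_0),V\}\le\Phi_j(w,-h_0)+V/\Gamma\qquad\text{for }w\in\Sigma'.\tag{18}$$

Consider any $x$ at which the objective of $\Phi_j(w,-h_0)$ is below $V$. We may take $x\le c_j\le c_\sigma$, because $D(\mu_j,\cdot)$ vanishes from $c_j$ on. Also $U(\mu_1,x-h_0)\le\Gamma V$. By Lemma A.2, the increase $U(\mu_1,x+h_0)-U(\mu_1,x-h_0)$ is at most $Ch_0(\Gamma V)^{1/p}$ if $\epsilon<1$, and at most $Ch_0$ otherwise. Both are at most $V/\Gamma$, which proves (18).

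Next, let $w^*$ achieve at least $(1-\frac1{2\Gamma})V$ in (4). Define $w^\circ\in\Sigma'$ by $w_a^\circ=(1-K/\Gamma)w_a^*+1/\Gamma$. Take $\kappa_1,\kappa_j\in\mathcal L_1$ with $c(\kappa_1)\ge c(\kappa_j)+h_0$ and with $w^\circ$-weighted divergence below $V$.

Mix each $\kappa_a$ with $\mu_a$, giving $\mu_a$ weight $\theta/\sigma$. The mixtures lie in $\mathcal L_{1-\theta}=\mathcal L_B$. By (7), the divergences do not increase, and each CVaR moves by at most $C\theta(\Gamma V)^{1/Q}\le h_0/2$. The mixtures are thus feasible in (4), and $\Phi_j(w^\circ,h_0)\ge(1-(K+1)/\Gamma)V$. With (18), this gives
$$\Phi_j(w^\circ,-h_0)\ge V_1:=\Big(1-\frac1{50L}\Big)V\qquad\text{for all }j\ne1.\tag{19}$$

**Step 3: the good event.** Let $C_0\ge1$ be a constant to be fixed in Step 6. The constants $C$ in Steps 3–6 do not depend on it. Put
$$n=\big\lceil(\sqrt L+C_0\ell^2)^2/V\big\rceil,\qquad s=\sqrt{nV},\qquad t_0=\lceil1/V\rceil,\qquad b=(2\ell)^{3/2}.$$
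For $G$ large in terms of $C_0$, we have $1\le nV\le G$. For $t\in[t_0,n]$,
$$n/G^2\le1/(\Gamma V)\le\tilde N_a(t)\le N_a(t)\le3n.$$
For $t\in(t_0,n]$ we have $G\le\Gamma_t\le G^2$, so $480\ell\le\ell^{3/2}\le b_t\le b$.

Apply Proposition 4.3 to every arm, with horizon $3n$ and $P=G^8$. The resulting event $\mathcal G$ has probability at least $1-G^{-7}$. The shift satisfies $h\le h_0/4$, and the error term is $480\ell/\sqrt N$. Every divergence to which we apply the proposition below is at most $G^5V\le P/(3n)$. In Steps 4–6 we work on $\mathcal G$.

**Step 4: the leader is usually arm 1.** Let $t\in(t_0,n]$. Since $D(\mu_1,c_1)=0$, the index of arm $1$ in the leader rule is at most $c_1+h$. If $j\ne1$ leads, then $N_jD(\hat\mu_j,c_1+2h)\le b^2$, and hence $N_jD(\mu_j,c_1+3h)\le4b^2$.

Taking $x=c_1+h_0$ in (19) gives $w_j^\circ D(\mu_j,c_1+h_0)\ge V_1$. Therefore $N_j(t-1)\le4b^2w_j^\circ/V_1$ whenever $j$ leads.

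Each such round adds at least $\xi=\min\{1,\ell^{3/2}/\sqrt L\}$ to $\tilde N_j$, which starts at $1\ge\xi$. Summing over $j$, the number of rounds in $(t_0,n]$ with a leader other than arm $1$ is at most
$$\frac{4b^2}{\xi V_1}\le\frac{C\ell^2s}V.\tag{20}$$

**Step 5: progress when arm 1 leads.** Fix such a round $t\in(t_0,n]$ and an arm $j\ne1$. Put $\rho_{j,t}(w)=(w_1/N_1+w_j/N_j)^{1/2}$. Write $\hat\Phi_j(w)=\inf_x\{w_1U(\hat\mu_1,x)+w_jD(\hat\mu_j,x)\}$. For $w\in\Sigma'$, Proposition 4.3 and Minkowski's inequality give
$$\hat\Phi_j(w)<V\ \Longrightarrow\ \sqrt{\Phi_j(w,-2h)}\le\sqrt{\hat\Phi_j(w)}+b_t\rho_{j,t}(w),$$
$$\Phi_j(w,2h)<V\ \Longrightarrow\ \sqrt{\hat\Phi_j(w)}\le\sqrt{\Phi_j(w,2h)}+b_t\rho_{j,t}(w).$$

By the first implication and (19), the objective (6) is at least $\sqrt{V_1}$ at $w^\circ$. The same then holds at its maximizer $w(t)$. With $\rho_{j,t}=\rho_{j,t}(w(t))$, the second implication gives
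$$\min\{\Phi_j(w(t),2h),V\}^{1/2}\ge\sqrt{V_1}-2b\rho_{j,t}.$$
By (18) and $\Gamma\ge200L$,
$$\Phi_j(w(t),-h_0)\ge\Big(1-\frac1{40L}\Big)V-4b\sqrt V\rho_{j,t}.\tag{21}$$

Each relative increment of $\tilde N_a$ lies in $[0,2]$, where $u\le2\log(1+u)$. Hence
$$\sum_{t_0<t\le n}\frac{w_a(t)}{N_a(t-1)}\le2\log\frac{\tilde N_a(n)}{\tilde N_a(t_0)}\le2\log(3G^2)\le6\ell.$$
By the Cauchy–Schwarz inequality, $\sum_t\rho_{j,t}\le\sqrt{12\ell n}$. Now sum (21) over the rounds led by arm $1$. Superadditivity, (20) and $t_0V\le C$ give
$$\Phi_j(N(n),-h_0)\ge\Big(1-\frac1{40L}\Big)s^2-C\ell^2s.$$
Put $d=s-\sqrt L\ge C_0\ell^2\ge1$. Then $s^2\ge L+sd$ and $s^2/(40L)\le s(1+d)/40\le sd/20$. Therefore
$$\Phi_j(N(n),-h_0)\ge L+(0.95\,C_0-C)\ell^2s\qquad\text{for all }j\ne1.\tag{22}$$

**Step 6: stopping.** Each margin in $Z_{1j}(n)$ is at most $\theta(\Gamma V)^{1/q}\le h_0/4$. The two margins and the two shifts $h$ thus total at most $h_0$. If $Z_{1j}(n)\le\beta_n$, Proposition 4.3 and Minkowski's inequality give
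$$\sqrt{\Phi_j(N(n),-h_0)}\le\sqrt{\beta_n}+480\sqrt2\,\ell\le\sqrt L+C\ell.$$
Then $\Phi_j(N(n),-h_0)\le L+C\ell^2s$, which contradicts (22) for a large constant $C_0$. Hence $T\le n$ on $\mathcal G$.

**Step 7: counting samples.** By (17),
$$\mathbb E(T-n)_+\le t_1G^{-7}+2/V\le C/V.$$
Let $\bar\xi=\min\{1,b/\sqrt L\}$. Each round up to $n$ adds at most $1+\bar\xi$ to $\sum_a\tilde N_a$, and each later round adds at most $2$. Therefore
$$V\,\mathbb E_\mu\tau_\delta\le2KV+(1+\bar\xi)s^2+C\le(s+\bar\xi s)^2+C.$$
Finally, $\bar\xi s\le b+d$ and $d\le C_0\ell^2+\sqrt V$. So the right side is at most $(\sqrt L+C\ell^2)^2$. ∎

**Remark D.1 (arms on the moment constraint).** Let $\mu\in\mathcal M$ have all its CVaRs strictly inside $(-B^{1/p},B^{1/p}\bar c)$, possibly with no moment slack. The bound of Theorem 4.1 still holds with a constant depending on $\mu$, and so (1) follows.

Indeed, after rescaling, the CVaRs stay at distance at least $3\zeta$ from the ends of $\mathcal O$, for some $\zeta>0$ depending on $\mu$. Proposition 4.3 therefore applies. Inequality (8) does not use slack. It shows that $V<\infty$, so Lemma A.3 holds with constants depending on $\mu$.

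Only Step 2 changes. By (8) and convexity, $U(\mu_1,\cdot)$ is Lipschitz up to $\bar c-2\zeta$, which gives (18) for large $G$. For (19), replace the mixtures by $(1-\theta)\kappa_a+\theta\delta_0\in\mathcal L_B$. For large $G$, this raises each divergence by at most $2\theta\le V/(2\Gamma)$ and moves each CVaR by at most $\theta/\alpha\le h_0/2$.
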